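\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Info}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lik}{\mathcal{L}}
\newcommand{\Test}{\mathcal{T}}

\title{Nearly instance-optimal estimation of SIR parameters\\from early infections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the SIR model on a known graph with $n$ vertices and maximum degree at most $\Delta$, where infection times are observed and recoveries are hidden.
Assume that the recovery rate and $\Delta$ times the infection rate lie in a fixed compact subset of $(0,\infty)$, and that observation lasts for at most polylogarithmic time.
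We give an explicit statistic $\Info$ of the data that determines the optimal estimation error on every such graph, up to powers of $\log n$.
The maximum likelihood estimator and a polynomial-time algorithm both achieve error $\Info^{-1/2}$, and when the parameters are drawn at random, no estimator of the recovery rate does better.
\end{abstract}

\section{Introduction}

Decisions about a new outbreak must be made when little is known beyond who has been infected and when.
It is therefore important to know how much such records reveal about the disease.
We study this question for the network version of the model of Kermack and McKendrick~\cite{KM}.

\begin{definition}[SIR model]
Let $G$ be a finite simple graph, and let $\lambda,\mu>0$.
At time $t$, the vertices are divided into susceptible, infected and recovered sets $S(t)$, $I(t)$ and $R(t)$.
Initially, one vertex $o$ is infected and the rest are susceptible.
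Each infected vertex infects each susceptible neighbor at rate $\lambda$ and recovers at rate $\mu$.
\end{definition}

Let $t_v\in[0,\infty]$ denote the infection time of $v$, and put $U(t):=\{v:t_v\leq t\}$.
We observe neither the recoveries nor who infected whom.

\begin{problem}
How accurately can $\lambda$ and $\mu$ be estimated from $G$ and $\{U(t)\}_{t\in[0,T]}$?
\end{problem}

This estimation problem was introduced by Clum and Mixon~\cite{CM}.
On locally tree-like regular graphs with $\lambda\geq6\mu$, they recover both rates to within a factor of $8$ by watching infections cross bridges.
They also argue heuristically that early data from the complete graph reveal only the growth rate.
They ask what happens on other graphs, and whether the performance of the maximum likelihood estimator depends on the graph in a transparent way.

We answer these questions up to logarithmic factors, under the following standing assumptions.
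Fix $K\geq2$.
The graph has $n$ vertices and maximum degree at most $\Delta\in[1,n]$, and with $\beta:=\lambda\Delta$, we assume
\begin{equation}
\label{eq.assume}
\theta:=\Big(\frac1\beta,\frac\mu\beta\Big)\in\Theta:=\Big[\frac1K,K\Big]^2,
\qquad
1\leq T\leq(\log n)^K.
\end{equation}
In particular, the expected number of infectious contacts per case is bounded.
We assume nothing else about $G$.
The answer is expressed by a statistic that does not involve the parameters.

\begin{definition}[exposure information]
Let $c_v(t)$ be the number of neighbors of $v$ in $U(t)$.
When $c_v(t)>0$, let $a_v(t)$ be the average of $t-t_u$ over these neighbors $u$; we call this the \textbf{exposure age} of $v$.
For families of functions $f=(f_v)$ and $k=(k_v)$, put
\[
\langle f,k\rangle:=\frac1\Delta\int_0^T\sum_{v\in S(t)}c_v(t)f_v(t)k_v(t)\,dt,
\qquad
\|f\|^2:=\langle f,f\rangle.
\]
Let $\partial U(t)$ be the set of susceptible vertices with a neighbor in $U(t)$, and define
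\[
H:=\frac1\Delta\int_0^T|\partial U(t)|\,dt,
\qquad
\Info:=1+H+\min_{x\in\mathbb{R}}\|a-x\|^2.
\]
\end{definition}

We prove that the optimal error is $\Info^{-1/2}$ up to powers of $\log n$ (Theorem~\ref{thm.main}).
Thus, there are just two sources of information: the size of the vertex boundary of the outbreak, and the variation of exposure ages along that boundary.

\begin{example}
Suppose $G$ is $\Delta$-regular with $\Delta\geq3$, and $U(T)\cup\partial U(T)$ induces a tree.
Then $|\partial U(t)|=(\Delta-2)|U(t)|+2$, and $c_v=1$ on the boundary.
Hence $\Info$ is within a factor $O(T^2)$ of $\int_0^T|U(t)|\,dt$, and the error decays like the inverse square root of this cumulative case count.

On the complete graph, we instead have $H\leq T$.
All susceptible vertices share one exposure age, and it settles near $1/(\beta-\mu)$ during exponential growth, so there is almost no information.
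Other dense graphs can behave quite differently.
For dense regular graphs with a spectral gap, Corollary~\ref{cor.spectral} shows that the early information changes from polylogarithmic to exponential in $T$ when the second eigenvalue of the normalized adjacency matrix crosses $\frac12(1+\frac\mu\beta)$.
\hfill$\bigtriangleup$
\end{example}

Limits on early inference under homogeneous mixing were studied by Baek et al.~\cite{Baek} and Melikechi et al.~\cite{Mel}.
Kenah~\cite{Kenah} developed likelihood theory on networks when recoveries are observed, and Temple and Terhorst~\cite{TT} give estimators for data in which some infectious periods are known.
Rizoiu et al.~\cite{Riz} relate the SIR model to a Hawkes process by replacing each case's infectivity with its expectation.
This replacement does not give the likelihood of the infection times, since those times depend on the hidden recoveries.
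Our result shows that it nevertheless predicts the right amount of information, up to logarithmic factors, under \eqref{eq.assume}.

Section~2 introduces our estimator and states the main result.
Section~3 contains its proof, and Section~4 discusses its limitations and some open problems.

\section{Parameter estimation from escape probabilities}

Put $\ell:=\log n$, and assume $n$ is large.
The symbols $C$ and $O(\cdot)$ hide constants that depend only on $K$, while $x\lesssim y$ and $x=\tilde O(y)$ both mean $|x|\leq\ell^Cy$.
An event holds \textbf{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-\ell^2/C}$.
We may intersect $n^{O(1)}$ such events.
A prime indicates that a quantity is computed with a parameter $\theta'$ in place of the true parameter $\theta$.

Let $S_v$, $X_v$ and $R_v$ indicate that $v$ is susceptible, infected and recovered, respectively.
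Put $N_v(t):=1_{\{0<t_v\leq t\}}$ and $D_v:=\sum_{u\sim v}X_u$, and let $E_v:=\min_{u\sim v}t_u$ be the time of first exposure.
Writing $\J f(t):=\int_0^tf$, the processes
\[
\tilde N_v:=N_v-\lambda\J(S_vD_v),
\qquad
\tilde R_v:=R_v-\mu\J X_v
\]
are martingales for the full history of the epidemic.
Integrands against them are evaluated at left limits.
Our concentration estimates all come from the following standard bound (cf.~\cite{Delyon}).

\begin{lemma}
\label{lem.conc}
Let $Y=\sum_v\int f_v\,d\tilde N_v+\sum_v\int k_v\,d\tilde R_v$, with predictable integrands bounded by $b\in[1,n]$.
Let $[Y]$ be the sum of its squared jumps, and let $V:=\J\sum_v(\lambda S_vD_vf_v^2+\mu X_vk_v^2)$ be its predictable variation.
Then w.o.p., for all $t\leq T$,
\[
|Y_t|\lesssim([Y]_t+V_t+1/n)^{1/2},
\qquad
[Y]_t\leq2V_t+b^2\ell^2,
\qquad\text{and so}\qquad
|Y_t|\lesssim\sqrt{V_t}+b.
\]
\end{lemma}

\begin{proof}
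Since $e^{x-x^2/2}\leq1+x+x^2/2$ for all real $x$, the process $\exp(sY-\frac{s^2}2([Y]+V))$ is a supermartingale.
Apply the maximal inequality at level $e^{\ell^2}$ for each $s=\pm2^j$ with $|j|\leq\ell^2$, and then take $|s|$ within a factor of $2$ of $\ell([Y]_t+V_t+1/n)^{-1/2}$.
For the second bound, $\exp(([Y]-2V)/b^2)$ is a supermartingale because $e^x-1\leq2x$ on $[0,1]$.
\end{proof}

The integrators have total variation at most $n^2$.
By passing to a net, the last bound therefore holds uniformly over integrands that are $n^{O(1)}$-Lipschitz in a parameter from $[0,T]$.
We use this to compare the hidden count $D_v$ with
\[
y_v(t):=\sum_{u\sim v,\ t_u\leq t}e^{-\mu(t-t_u)},
\qquad\text{which satisfies}\qquad
(1+\mu\J)y_v=c_v.
\]

\begin{lemma}
\label{lem.counts}
W.o.p., $|D_v(t)-y_v(t)|\lesssim\sqrt{1+y_v(t)}$ for all $v$ and all $t\leq T$.
\end{lemma}

\begin{proof}
We have $D_v(t)-y_v(t)=-\sum_{u\sim v}\int_0^te^{-\mu(t-r)}d\tilde R_u(r)$, with predictable variation $\mu\int_0^te^{-2\mu(t-r)}D_v(r)dr$.
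Put $\eta:=\sup_{t\leq T}|D_v-y_v|/\sqrt{1+y_v}$.
Since $D_v\leq(1+\eta)(1+y_v)$ and $y_v(r)\leq e^{\mu(t-r)}y_v(t)$, this variation is at most $C(1+\eta)(1+y_v(t))$.
Lemma~\ref{lem.conc} gives $\eta\lesssim\sqrt{1+\eta}$, and so $\eta\lesssim1$.
\end{proof}

To motivate our estimator, suppose $G=K_2$, and put $\omega:=\lambda+\mu$.
The second vertex escapes infection up to time $x$ with probability
\[
\phi(x):=\frac{\mu+\lambda e^{-\omega x}}{\omega}.
\]
For a general graph, define $h:=-\Delta\log\phi$ and $\psi:=\partial_xh=\beta e^{-\omega x}/\phi$, and put
\[
\Lambda_v(t):=\frac1\Delta\sum_{u\sim v,\ t_u\leq t}h(t-t_u),
\qquad
g_v(t):=\frac1\Delta\sum_{u\sim v,\ t_u\leq t}\psi(t-t_u).
\]
Since $\lambda/\mu\leq K/\Delta$, we have $0\leq h\leq K$, and so $0\leq\Lambda_v\leq K$.
Direct differentiation gives the following bounds, uniformly in $x\geq0$:
\begin{equation}
\label{eq.calculus}
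\begin{gathered}
\psi,\ \partial_x\psi,\ \nabla_\theta\psi,\ \nabla_\theta\partial_x\psi,\ \nabla_\theta h=O(1),
\qquad
\partial_\mu h\leq-\min(x,1)^2/C\quad(\beta\text{ fixed}),\\
\psi-\beta e^{-\mu x}=O(1/\Delta),
\qquad
\nabla_\theta(\psi-\beta e^{-\mu x})=O(1/\Delta).
\end{gathered}
\end{equation}
(For the bound on $\partial_\mu h$, use $1-\phi(x)=\lambda\int_0^xe^{-\omega r}dr$.)

Cycles make the attempts to infect $v$ dependent, which is why the product formulas of message passing are only bounds on general graphs~\cite{KN}.
However, if we \emph{divide} by the escape probabilities, in the manner of inverse probability weighting~\cite{HT}, we obtain an identity on every graph: $\mathbb{E}[S_v(t)e^{\Lambda_v(t)}]=1$ for $v\neq o$.
To see this, define for $v\neq o$ and $0\leq r\leq t$
\[
M_v(r,t):=S_v(r)\,\phi(t-r)^{D_v(r)}\prod_{u\sim v,\ t_u\leq r}\phi(t-t_u)^{-1},
\qquad
m_v(r,t):=-\partial_tM_v(r,t).
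\]
Then $M_v(r,t)=1$ for $r\leq E_v$, and
\begin{equation}
\label{eq.M}
e^{-K}\leq M_v(r,t)\leq e^K\ \text{ if }S_v(r)=1,
\quad
M_v(t,t)=S_ve^{\Lambda_v},
\quad
m_v(t,t)=S_ve^{\Lambda_v}(\lambda D_v-g_v).
\end{equation}

\begin{lemma}
\label{lem.escape}
For fixed $t$, both $M_v(\cdot,t)$ and $m_v(\cdot,t)$ are martingales on $[0,t]$.
Furthermore, let $\pi_v(r,\cdot)$ be a signed measure on $[r,T]$ that is predictable in $r$ and has total variation at most $W_v(r)\lesssim1$.
Then w.o.p.,
\[
\Big|\sum_{v\neq o}\iint\pi_v(r,dt)\,M_v(dr,t)\Big|\lesssim\|W\|+1,
\]
and the same holds with $m_v$ in place of $M_v$.
\end{lemma}

\begin{proof}
The infection of a neighbor at time $r$ does not change $M_v(r,t)$, because the two new factors cancel.
Since $\psi/\Delta=\lambda-\mu(1/\phi-1)$, comparing the remaining jumps and the drifts gives
\[
M_v(dr,t)=M_v(r-,t)\Big(-d\tilde N_v(r)+\big(\phi(t-r)^{-1}-1\big)\sum_{u\sim v}d\tilde R_u(r)\Big).
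\]
Differentiating in $t$ gives a similar formula for $m_v$.
In both formulas, the coefficient of $d\tilde N_v$ is $O(S_v)$ and the coefficient of $d\tilde R_u$ is $O(S_v/\Delta)$.
Hence the sum in the statement is as in Lemma~\ref{lem.conc}, with integrands $O(W_v)$ and $O(\Delta^{-1}\sum_{v\sim u}S_vW_v)$.
By Cauchy--Schwarz, its predictable variation is at most $C\Delta^{-1}\int_0^T\sum_vS_vD_vW_v^2\leq C\|W\|^2$.
\end{proof}

We use two types of statistics to test a candidate $\theta'$.
The first type follows each vertex for time $\delta$ after its first exposure.
With $\tau_v:=\min(E_v+\delta,T)$, put
\[
\Phi_\delta(\theta'):=\sum_{v\neq o}\Big(S_v(\tau_v)e^{\Lambda'_v(\tau_v)}-1\Big),
\qquad
B_\delta:=\frac1\Delta\sum_v\sum_{u\sim v,\ t_u\leq\tau_v}S_v(t_u)(\tau_v-t_u).
\]

The second type weights the residuals $e^{\Lambda_v'}(dN_v-S_vg'_v\,dt)$.
Good weights must depend on the data, and this creates bias.
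Following the idea of lagged instruments~\cite{AB}, we choose each weight at least $L:=10K^2\log\ell$ time units in advance.
The bias that remains is still too large, but it is an analytic function of time, and so a small polynomial correction removes it.
Put $\xi_0:=e^{-\omega L}\leq\ell^{-10}$, let $P_j$ denote the Legendre polynomials, and define
\[
\Pi(\xi):=\frac1{1-\xi_0}\sum_{0\leq j<\ell^2}(2j+1)P_j\Big(\frac{1+\xi_0-2\xi}{1-\xi_0}\Big),
\qquad
\nu(x):=\omega\xi_0\Pi(\xi_0e^{\omega x})\quad(0\leq x\leq L).
\]
By orthogonality, $\int_{\xi_0}^1\Pi p=p(\xi_0)$ for every polynomial $p$ of degree less than $\ell^2$.
On $[-1,1]$, we have $|P_j|\leq1$, and the derivative of $P_j$ is bounded by $j^2$.
Hence
\begin{equation}
\label{eq.nu}
\int_0^L\big(|\nu|+|\nabla_\theta\nu|\big)\,dx\leq CL^2\ell^8\xi_0\leq1/\ell.
\end{equation}
Given weights $w=(w_v)$ supported on $[0,T]$, put
\[
\tilde w_v(t):=w_v(t)-\int_0^L\nu(x)w_v(t+x)\,dx,
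\qquad
Z_{\theta'}(w):=\sum_{v\neq o}\int_0^T\tilde w'_v\,e^{\Lambda'_v}\,(dN_v-S_vg'_v\,dt),
\]
where $\tilde w'$ is computed with $\nu'$.

Our weights come from a mean-field forecast.
The \textbf{forecast from time $s$} with parameter $\theta''$ is the solution of
\[
\hat S=S\ \text{ on }[0,s],
\qquad
\frac{d\hat S_u}{dt}=-\lambda''\hat y_u\hat S_u\ \text{ for }t>s,
\qquad
(1+\mu''\J)\hat y_v=\hat c_v:=\sum_{u\sim v}(1-\hat S_u).
\]
For each integer $j\geq0$ and each $t\in(j,j+1]$ with $t\leq T$, take the forecast from time $\max(j-L,0)$, and put
\[
w^{\theta'',\theta'}_v(t):=\frac1{\max(1,\hat c_v(t))}\int_{[0,t]}(\psi'-\psi'')(t-r)\,d\hat c_v(r).
\]
This weight is $O(1)$, and it is determined by the data up to time $\max(t-L,0)$.

\begin{algorithm}[t]
\SetAlgoLined
\KwData{Graph $G$, constants $K,\Delta,T$, infection times in $[0,T]$}
\KwResult{Estimate $\hat\theta$ of $(1/\beta,\mu/\beta)$}
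Let $\Gamma$ be an $n^{-4}$-net of $\Theta$ with $O(n^8)$ points.\\
For each $\theta'\in\Gamma$, let $\Test(\theta')$ be the largest of the numbers
\[
\frac{|\Phi_\delta(\theta')|}{1+\sqrt{B_\delta}}\quad(\delta\in\{\ell^{-8},T\}),
\qquad
\frac{|Z_{\theta'}(w^{\theta'',\theta'})|}{1+\|w^{\theta'',\theta'}\|}\quad(\theta''\in\Gamma).
\]
Output any $\hat\theta\in\Gamma$ with $\Test(\hat\theta)\leq1+\min_\Gamma\Test$.
\caption{SIR parameter estimation from escape probabilities\label{alg.main}}
\end{algorithm}

Algorithm~\ref{alg.main} combines these tests.
In the variables $(\hat S,\hat y/\Delta)$, each forecast is an ordinary differential equation with Lipschitz constant $O(1)$ in the maximum norm, run for time at most $L+1$.
Euler's method and quadrature therefore compute $\Test$ to the required accuracy in time $n^{O(1)}$.

Let $\Lik(\theta)$ denote the likelihood of the observed data, with the recoveries integrated out.
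For $z\in\mathbb{R}^2$, put
\[
Q(z):=(1+H)|z|^2+\|z_1+z_2a\|^2.
\]

\begin{theorem}[Main Result]
\label{thm.main}
For every $K\geq2$, there exists $C$ such that the following holds for all large $n$.
Take any graph on $n$ vertices with maximum degree at most $\Delta\in[1,n]$, any initial vertex, and any $T\in[1,\ell^K]$.
For each $\theta\in\Theta$, statements (a)--(c) hold with probability at least $1-C/\ell^2$.
\begin{itemize}
\item[(a)]
The output of Algorithm~\ref{alg.main} satisfies $Q(\hat\theta-\theta)\leq\ell^C$ and $|\hat\theta-\theta|\leq\ell^C\Info^{-1/2}$.
\item[(b)]
The same bounds hold for every $\hat\theta\in\Theta$ with $\Lik(\hat\theta)\geq\Lik(\theta)/n$, and in particular for every maximizer of $\Lik$ over $\Theta$.
\item[(c)]
Every $\theta'\in\Theta$ with $Q(\theta'-\theta)\leq\ell^{-C}$ satisfies $\frac12\leq\Lik(\theta')/\Lik(\theta)\leq2$.
\end{itemize}
Furthermore:
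\begin{itemize}
\item[(d)]
If $\theta\sim\mathsf{Unif}(\Theta)$, then every estimator $\hat\mu$ satisfies
\[
\mathbb{P}\{|\hat\mu-\mu|\leq\ell^{-C}\Info^{-1/2}\}\leq C/\ell.
\]
The same holds for every estimator of $\beta/\mu$.
\end{itemize}
\end{theorem}

Since $\theta\mapsto(\beta,\mu)$ is bi-Lipschitz on $\Theta$, parts (a) and (b) bound the relative errors in $\lambda$ and $\mu$.
Together, (b) and (c) say that the likelihood's level sets near its peak are the ellipses of $Q$, up to logarithmic dilation.
Note that $\Info$ is the information in the outbreak that actually occurred, and it need not concentrate.

Before proving the theorem, we estimate $\Info$ on dense graphs.
The threshold below is the one that governs fluctuations of multitype branching processes~\cite{KS}.

\begin{corollary}
\label{cor.spectral}
Suppose $G$ is $\Delta$-regular with $\Delta\geq n/K$ and adjacency matrix $A$, and that the second-largest eigenvalue of $A/\Delta$ is $\rho\leq1-1/K$.
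Put $\alpha_1:=\beta-\mu$ and $\alpha_2:=\beta\rho-\mu$.
Assume \eqref{eq.assume}, $\alpha_1\geq1/K$ and $e^{\alpha_1T}\leq\sqrt n$, and draw $o$ uniformly.
\begin{itemize}
\item[(a)]
With probability $1-o(1)$, either $|U(T)|<e^{\alpha_1T}/\ell$ or $\Info\lesssim1+e^{(2\alpha_2-\alpha_1)T}$.
\item[(b)]
If $2\alpha_2-\alpha_1\geq1/K$, then $\Info\gtrsim e^{(2\alpha_2-\alpha_1)T}$ with probability at least $1/C$.
\end{itemize}
\end{corollary}

\begin{proof}
Put $k(t):=|U(t)|$.
Given the full history up to time $s$, the expectation of $k(t)$ is at most $Ck(s)e^{\alpha_1(t-s)}$.
Apply Markov's inequality at integer times.
With probability $1-o(1)$, we get $k(t)\lesssim e^{\alpha_1t}\leq\sqrt n$ and $k(T)\lesssim e^{\alpha_1(T-t)}k(t)$ for all $t\leq T$.

Next, $c_v=A_{vo}+\sum_{u\sim v}(\tilde N_u+\lambda\J(S_uD_u))$.
The martingale term is $\tilde O(\sqrt k)$.
Replacing $S_u$ by $1$ costs $\lambda Tk^2\lesssim1$, and replacing $D_u$ by $y_u$ costs $\tilde O(\sqrt k)$.
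Applying $1+\mu\J$ and writing $W:=\J c=ca$, we obtain
\begin{equation}
\label{eq.linear}
dW/dt=c=(\lambda A-\mu)W+\tilde O(\sqrt{k})
\quad\text{entrywise}.
\end{equation}
Let $|\cdot|$ denote the root mean square over vertices, and let $\bar c=k\Delta/n$ be the mean of $c$.

For (a), we may assume $k(t)\gtrsim e^{\alpha_1t}$ throughout.
By \eqref{eq.linear}, the component of $W$ orthogonal to the constants has size $\tilde O(e^{\alpha_2t}+e^{\alpha_1t/2})$, and so the same is true of $c-\bar c$ and $c-\alpha_1W$.
Considering separately $c_v\geq\bar c/2$ and $c_v<\bar c/2$ gives
\[
c_v(a_v-1/\alpha_1)^2\lesssim\big((c_v-\alpha_1W_v)^2+(c_v-\bar c)^2\big)/\bar c.
\]
Sum over $v$, integrate, and use $H\leq KT$.

For (b), take an eigenvector $f$ for $\rho$ with $|f|=1$.
Since $\rho\geq1/2$ and $G$ is dense, $\max_v|f_v|\leq C$.
Put $F:=\sum_uf_uX_u$, whose drift is $\alpha_2F+O(k^2/n)$.
Then $e^{-\alpha_2t}F(t)=f_o+Y_t+\tilde O(n^{-1/4})$, where $Y$ is a martingale with $Y_0=0$ and $\mathbb{E}Y_t^2\leq C\int_0^\infty e^{(\alpha_1-2\alpha_2)r}dr\leq C$.
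The variable $Y^*:=f_o+\int_{T-1}^TY_t\,dt$ has bounded second moment, and $\mathbb{E}[f_oY^*]=1$.
By Paley--Zygmund, it follows that $\int_0^TF^2\geq e^{2\alpha_2T}/C$ with probability at least $1/C$.

On the other hand, let $x\in[0,T]$ minimize $\|a-x\|$.
Since $c_v\leq k$ and $k^2\lesssim n$, we have $\int_0^T|W-xc|^2\lesssim k(T)\Info$.
Let $W_1$ and $W_2$ be the coefficients of $W$ along $\mathbf 1$ and $f$.
Then \eqref{eq.linear} gives $(1-x\alpha_i)^2\int_0^TW_i^2\lesssim k(T)\Info$ for $i=1,2$.
One of the numbers $|1-x\alpha_i|$ is at least $1/C$, and $|W_2|\leq CW_1$.
Hence $\int_0^TW_2^2\lesssim k(T)\Info$.
By \eqref{eq.linear} and Lemma~\ref{lem.counts}, the same bound holds for the coefficients of $c$, $y$ and $D$ along $f$.
The last of these is $\rho\Delta F/n$, and so $\int_0^TF^2\lesssim e^{\alpha_1T}\Info$.
\end{proof}

\section{Proof of Theorem~\ref{thm.main}}

We first show that the tests in Algorithm~\ref{alg.main} accept only parameters that are close to $\theta$.
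We then bound the derivative of the log-likelihood.
Throughout, $\epsilon:=|\theta'-\theta|$.
We begin with the first type of test, which extracts the information $H$.

\begin{lemma}
\label{lem.first}
W.o.p., $|\Phi_\delta(\theta)|\lesssim1+\sqrt{B_\delta}$ for $\delta\in\{\ell^{-8},T\}$.
Furthermore, with probability $1-O(\ell^{-2})$, every $\theta'\in\Gamma$ with $\Test(\theta')\lesssim1$ satisfies $\epsilon^2H\lesssim1$.
\end{lemma}

\begin{proof}
For the first claim, apply Lemma~\ref{lem.escape} with $\pi_v(r,\cdot)$ equal to a unit mass at $\tau_v$ for $E_v<r\leq\tau_v$, and zero otherwise.
Then $\|W\|^2\leq B_\delta$.

Next, we show that many exposed vertices remain susceptible.
For fixed $f\colon[0,T]\to[0,T]$, put
\[
F:=\frac1\Delta\sum S_v(t_u)f(\tau_v-t_u),
\qquad
F_S:=\frac1\Delta\sum S_v(\tau_v)f(\tau_v-t_u),
\]
where the sums are over $v\neq o$ and $u\sim v$ with $t_u\leq\tau_v$.
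Lemma~\ref{lem.escape} applies to
\[
\frac1\Delta\sum f(\tau_v-t_u)\big(M_v(\tau_v,\tau_v)-M_v(t_u,\tau_v)\big),
\]
with $W_v(r)=\Delta^{-1}\sum_{u\sim v,\,t_u<r}f(\tau_v-t_u)\leq T$ for $r\leq\tau_v$.
Since $c_v\leq\Delta$, we have $\|W\|^2\leq T^2F$.
Then \eqref{eq.M} gives $F\leq e^{2K}F_S+\tilde O(\sqrt F+1)$, and so w.o.p.,
\begin{equation}
\label{eq.survive}
F\leq CF_S+\ell^C.
\end{equation}

We also need to know that most exposures do not occur at the last moment.
Put $b(t):=\Delta^{-1}\sum_v\sum_{u\sim v,\,t_u\leq t}S_v(t_u)\leq n$.
Let $t_*$ be the time of the first transition.
It has density $O(1)$ and is independent of the shifted path $b_*(x):=b(\max(t_*+x,0))$, $x\in\mathbb{R}$.
Since $b_*$ is nondecreasing, the function $\log(1+b_*(x))-\log(1+b_*(x-\ell^{-3}))$ has integral at most $\ell^{-3}\log(1+n)$.
It therefore exceeds $\log2$ on a set of measure $O(\ell^{-2})$.
Taking $x=T-t_*$ shows that with probability $1-O(\ell^{-2})$,
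\begin{equation}
\label{eq.edge}
1+b(T)\leq2\big(1+b(T-\ell^{-3})\big).
\end{equation}

Now suppose $\Test(\theta')\lesssim1$.
By the mean value theorem, there are $\kappa_v\in[1,e^K]$ such that
\begin{equation}
\label{eq.diff}
\frac1\Delta\sum\kappa_vS_v(\tau_v)(h'-h)(\tau_v-t_u)
=\Phi_\delta(\theta')-\Phi_\delta(\theta)
=\tilde O(1+\sqrt{B_\delta}).
\end{equation}
If $|\beta'-\beta|\geq\ell^{-7}\epsilon$, take $\delta=\ell^{-8}$.
By \eqref{eq.calculus}, $(h'-h)(x)=(\beta'-\beta)x+O(\epsilon x^2)$.
On $[0,\delta]$, this has constant sign and magnitude at least $\ell^{-7}\epsilon x/2$.
Then \eqref{eq.diff} and \eqref{eq.survive} with $f(x)=x$ give $\epsilon B_\delta\lesssim1+\sqrt{B_\delta}$, and so $\epsilon^2B_\delta\lesssim1$.
The first infected neighbor of each vertex contributes enough to $B_\delta$ that $H\leq(T/\delta)B_\delta$, which finishes this case.

Otherwise $|\mu'-\mu|\geq\epsilon/C$, and we take $\delta=T$.
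By \eqref{eq.calculus}, for one choice of sign,
\[
\pm(h'-h)(x)\geq C^{-1}\epsilon\ell^{-6}f(x)-C\epsilon\ell^{-7},
\qquad
f(x):=1_{\{x\geq\ell^{-3}\}}.
\]
Here $F=b(T-\ell^{-3})$, and so \eqref{eq.survive} and \eqref{eq.edge} give $b(T)\leq CF_S+\ell^C$.
The left-hand side of \eqref{eq.diff} then has magnitude at least $C^{-1}\epsilon\ell^{-6}b(T)-\ell^C$.
Since $H\leq B_T\leq Tb(T)$, we again obtain $\epsilon^2H\lesssim1$.
\end{proof}

The second type of test measures the signal $\sigma_v:=\Delta(g'_v-g_v)/c_v$.
Put $\Upsilon:=1+\epsilon\sqrt H$, and note that $\|c^{-1/2}\|^2=H$.

\begin{lemma}
\label{lem.lag}
W.o.p., for all $\theta',\theta''\in\Gamma$, the weights $w=w^{\theta'',\theta'}$ satisfy
\[
\big|Z_{\theta'}(w)+\langle w,e^{\Lambda'}\sigma\rangle\big|
\leq(C\|w\|+\ell^C)\big(\|\sigma\|/\ell+\ell^C\Upsilon\big).
\]
\end{lemma}

\begin{proof}
We first control shifts of $w$.
Summing over $v\neq o$ and $u\sim v$ with $t_u\leq T$, put
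\[
\|w\|_*^2:=\frac1\Delta\sum\int_{t_u}^Tw_v(t)^2S_v(\max(t_u,t-L))\,dt.
\]
Since $S_v$ is nonincreasing, $\|w(\cdot+x)\|\leq\|w\|_*$ for $x\in[0,L]$.
Lemma~\ref{lem.escape} applies to
\[
\frac1\Delta\sum\int_{t_u}^Tw_v(t)^2\big(M_v(t,t)-M_v(\max(t_u,t-L),t)\big)\,dt,
\]
because $w_v(t)$ is known at time $\max(t-L,0)$.
We may take $W_v(r)=C\int_0^L|w_v(r+x)|dx$, for which $\|W\|\lesssim\|w\|_*$.
By \eqref{eq.M}, we get $\|w\|_*^2\leq e^{2K}\|w\|^2+\tilde O(\|w\|_*+1)$.
Combined with \eqref{eq.nu} and \eqref{eq.calculus}, this gives
\begin{equation}
\label{eq.star}
\|w\|_*\leq C\|w\|+\ell^C,
\qquad
\|\tilde w'-w\|\leq\|w\|_*/\ell,
\qquad
\|\tilde w'e^{\Lambda'}-\tilde we^\Lambda\|\leq C\epsilon\|w\|_*.
\end{equation}

Next, put $\chi_v:=(\beta D_v-\Delta g_v)/c_v$.
Lemma~\ref{lem.counts} and \eqref{eq.calculus} give $|\chi_v|\lesssim c_v^{-1/2}$, and so $\|\chi\|\lesssim\sqrt H$.
We have
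\[
Z_{\theta'}(w)=\sum_v\int_0^T\tilde w'_ve^{\Lambda'_v}d\tilde N_v
+\langle\tilde w'e^{\Lambda'},\chi\rangle
-\langle\tilde w',e^{\Lambda'}\sigma\rangle.
\]
The first term has a predictable integrand, and it is $\tilde O(\|w\|_*+1)$ by Lemma~\ref{lem.conc}.
By \eqref{eq.star}, the last inner product is $\langle w,e^{\Lambda'}\sigma\rangle+O(\|w\|_*\|\sigma\|/\ell)$, and the middle term is $\langle\tilde we^\Lambda,\chi\rangle+\tilde O(\epsilon\sqrt H\|w\|_*)$.
It remains to show that $\langle\tilde we^\Lambda,\chi\rangle=\tilde O(\|w\|_*+1)$.

Set $m_v(r,t):=0$ for $r<0$, which is consistent with $m_v(0,t)=0$.
By \eqref{eq.M},
\[
\langle\tilde we^\Lambda,\chi\rangle
=\sum_{v\neq o}\int_0^Tw_v(t)\Big(m_v(t,t)-\int_0^L\nu(x)m_v(t-x,t-x)\,dx\Big)dt.
\]
Replace the first argument of each $m_v$ by $s:=t-L$.
The resulting change is a sum as in Lemma~\ref{lem.escape}, with the same $W$ as above, and so it is $\tilde O(\|w\|_*+1)$.
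We claim that after this replacement, the expression in parentheses is negligible.
It vanishes if $s\leq0$, so assume $s>0$.

View $M_v(s,t-x)$ as a function of $\xi:=e^{-\omega(t-x-s)}=\xi_0e^{\omega x}$.
Up to the factor $S_v(s)$, it is a ratio of two products, each with at most $\Delta$ factors of the form
\[
\frac{1+(\lambda/\mu)\xi_u\xi}{1+\lambda/\mu},
\qquad
\xi_u\in(0,1].
\]
For complex $\xi$ with $|\xi|\leq2$ and $\operatorname{Re}\xi\geq-\frac1{2K}$, each numerator has modulus in $[1-\frac1{2\Delta},1+\frac{2K}\Delta]$.
Thus $M_v$ is analytic and $O(1)$ on this region.
It follows that $m_v(s,t-x)=\xi F(\xi)$, where $F:=\omega\,dM_v/d\xi$ is analytic and $O(1)$ on a fixed neighborhood of $[0,1]$.
By Bernstein's theorem on polynomial approximation of analytic functions~\cite[Theorem~8.2]{Tref}, $F$ is within $O(e^{-\ell^2/C})$ on $[0,1]$ of a polynomial of degree less than $\ell^2$.
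Since $\Pi$ reproduces this polynomial and $|\Pi|\lesssim1$,
\[
m_v(s,t)-\int_0^L\nu(x)m_v(s,t-x)\,dx
=\xi_0\Big(F(\xi_0)-\int_{\xi_0}^1\Pi F\Big)
=\tilde O(e^{-\ell^2/C}).
\]
The total contribution over all $v$ and $t$ is at most $1$.
\end{proof}

For this test to have power, the weights must resemble the signal.
This follows from the accuracy of the forecast, which holds on every graph.

\begin{lemma}
\label{lem.forecast}
Fix $s\in[0,T]$ and $\theta''\in\Theta$ with $|\theta''-\theta|\leq n^{-4}$.
W.o.p., the forecast from time $s$ satisfies $|\hat c_v(t)-c_v(t)|\lesssim\sqrt{1+c_v(t)}$ for all $v$ and all $t\leq\min(s+L+1,T)$.
\end{lemma}

\begin{proof}
The claim is trivial if $\Delta\leq\ell$, so assume $\Delta>\ell$.
By Gr\"onwall's inequality, replacing $\theta''$ with $\theta$ changes $\hat c_v$ by $\tilde O(\Delta n^{-4})$, and so we may take $\theta''=\theta$.
Since $\lambda\int_0^\infty\hat y_u\leq\lambda\Delta/\mu\leq K$, we have $\hat S_u\geq e^{-K}S_u(s)$.

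Put $d\chi_u:=d\tilde N_u+\lambda S_u(D_u-\hat y_u)dr$.
Then $d(\hat S_u-S_u)=d\chi_u-\lambda\hat y_u(\hat S_u-S_u)dr$ after time $s$.
Solving this equation gives
\begin{equation}
\label{eq.duhamel}
y_v(t)-\hat y_v(t)=\sum_{u\sim v}\int_s^t\kappa_u(q,t)\,d\chi_u(q),
\end{equation}
where
\[
\kappa_u(q,t):=e^{-\mu(t-q)}-\int_q^te^{-\mu(t-r)}\lambda\hat y_u(r)e^{-\lambda\int_q^r\hat y_u}dr.
\]
This kernel is known at time $s$, is bounded by $1$, and is Lipschitz in $t$.
Put $j_u:=\int_s^te^{-\mu(t-r)}\lambda\hat y_u(r)dr\leq K$.
Then $|\kappa_u|\leq e^{-\mu(t-q)}+j_u$, and the forecast equation gives $\sum_{u\sim v}S_u(s)j_u\leq e^K\hat y_v(t)$.
Since $\lambda(t-s)\leq1$, it follows that
\begin{equation}
\label{eq.kernel}
\sum_{u\sim v}S_u(s)\int_s^t\lambda\kappa_u^2(1+\hat y_u)\,dq
\leq C\sum_{u\sim v}S_u(s)(1/\Delta+j_u)
\leq C(1+\hat y_v(t)).
\end{equation}

Let $\eta(t)$ be the supremum of $(|D_v-\hat y_v|+|y_v-\hat y_v|)/\sqrt{1+\hat y_v}$ over all $v$ and all times in $[s,t]$.
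By Cauchy--Schwarz and \eqref{eq.kernel}, the drift part of \eqref{eq.duhamel} is at most $C(1+\hat y_v(t))^{1/2}(\int_s^t\eta^2)^{1/2}$.
By \eqref{eq.kernel}, the martingale part has predictable variation at most $C(1+\eta(t))(1+\hat y_v(t))$.
Also, Lemma~\ref{lem.counts} gives $|D_v-y_v|\leq|y_v-\hat y_v|+\ell^C\sqrt{1+\hat y_v}$.
Lemma~\ref{lem.conc} now yields
\[
\eta(t)\leq C\Big(\int_s^t\eta^2\Big)^{1/2}+\ell^C\sqrt{1+\eta(t)},
\qquad\text{and so}\qquad
\eta(t)^2\leq C\int_s^t\eta^2+\ell^C.
\]
By Gr\"onwall's inequality, $\eta^2\leq\ell^Ce^{C(L+1)}\lesssim1$.
Since $c-\hat c=(1+\mu\J)(y-\hat y)$, we obtain $|c_v-\hat c_v|\lesssim\sqrt{1+\hat c_v}$.
This implies $\hat c_v\lesssim1+c_v$, and the result follows.
\end{proof}

Next, we relate the signal to $Q$.
This explains our choice of coordinates: with $\mathcal A:=\theta_1+\theta_2\J$, we have $\beta y=\mathcal A^{-1}c$.
Since $\J c=ca$, it follows that
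\begin{equation}
\label{eq.resolvent}
\mathcal A\mathcal A'(\beta'y'-\beta y)=-c(z_1+z_2a)\quad(z=\theta'-\theta),
\qquad
\mathcal A^2\,\partial_z(\beta y)=-c(z_1+z_2a)\quad(z\in\mathbb{R}^2),
\end{equation}
where $\partial_z$ is the directional derivative in $\theta$.
Consider the seminorm $f\mapsto\|f/c\|$ on families with $f_v=0$ before $E_v$.
Its weight $S_v/c_v$ is nonincreasing on $[E_v,T]$, so delaying $f$ is a contraction.
Hence $\mathcal A$ has norm $O(T)$, and $\mathcal A^{-1}f=\beta(f-\mu e^{-\mu\cdot}*f)$ has norm $O(1)$.
By \eqref{eq.calculus}, $\sigma$ differs from $(\beta'y'-\beta y)/c$ by $O(\epsilon/\Delta)=O(\epsilon c^{-1/2})$.
Therefore
\begin{equation}
\label{eq.compare}
\sqrt{Q(\theta'-\theta)}\lesssim\|\sigma\|+\Upsilon,
\qquad
\|\partial_z(\beta y)/c\|^2\leq CQ(z).
\end{equation}

\begin{proof}[Proof of (a)]
If $\epsilon\leq n^{-4}$, then $\|\sigma\|\leq1$, $\Upsilon\leq2$ and $|\Phi_\delta(\theta')-\Phi_\delta(\theta)|\leq1$.
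Lemmas~\ref{lem.first} and~\ref{lem.lag} then show that
\begin{equation}
\label{eq.null}
\text{w.o.p., every $\theta'\in\Gamma$ within $n^{-4}$ of $\theta$ satisfies $\Test(\theta')\lesssim1$.}
\end{equation}
In particular, $\Test(\hat\theta)\lesssim1$.

Conversely, take any $\theta'\in\Gamma$ with $\Test(\theta')\lesssim1$.
Lemma~\ref{lem.first} gives $\Upsilon\lesssim1$.
Let $\theta''$ be the point of $\Gamma$ nearest to $\theta$, and put $w:=w^{\theta'',\theta'}$.
When $c_v\geq1$, we have
\[
c_v(w_v-\sigma_v)=\big(c_v-\max(1,\hat c_v)\big)w_v+\int_{[0,t]}(\psi'-\psi'')(t-r)\,d(\hat c_v-c_v)(r)+O(n^{-4}c_v).
\]
Here $w_v$, $\psi'-\psi''$ and $\partial_x(\psi'-\psi'')$ are all $O(\epsilon+n^{-4})$.
Integrating by parts and applying Lemma~\ref{lem.forecast} gives $|w_v-\sigma_v|\lesssim\epsilon c_v^{-1/2}+n^{-4}$, and so $\|w-\sigma\|\lesssim\Upsilon\lesssim1$.
Hence
\[
\langle w,e^{\Lambda'}\sigma\rangle\geq\|\sigma\|^2-\ell^C\|\sigma\|,
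\qquad
|Z_{\theta'}(w)|\lesssim1+\|\sigma\|.
\]
Lemma~\ref{lem.lag} now gives $\|\sigma\|^2\leq(C/\ell)\|\sigma\|^2+\ell^C(\|\sigma\|+1)$, and so $\|\sigma\|\lesssim1$.
By \eqref{eq.compare},
\begin{equation}
\label{eq.power}
\text{with probability $1-O(\ell^{-2})$, every $\theta'\in\Gamma$ with $\Test(\theta')\lesssim1$ satisfies $Q(\theta'-\theta)\lesssim1$.}
\end{equation}

Finally, let $\bar a\in[0,T]$ minimize $\|a-x\|$.
Then $\|z_1+z_2a\|^2=(z_1+\bar az_2)^2\|1\|^2+z_2^2\|a-\bar a\|^2$ and $\|a-\bar a\|\leq T\|1\|$.
It follows that $|z|^2\Info\lesssim Q(z)$ for all $z$.
\end{proof}

We now turn to the likelihood.
If the recoveries were observed, the likelihood would be
\begin{equation}
\label{eq.complete}
\mu^{|R(T)|}\prod_{v:\,0<t_v\leq T}\lambda D_v(t_v-)\cdot\exp\Big(-\int_0^T\sum_v(\lambda S_vD_v+\mu X_v)\Big).
\end{equation}
The logarithm of \eqref{eq.complete} has gradient and Hessian $O(nT)$ in $\theta$.
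Hence $\log\Lik$ has gradient $O(nT)$ and Hessian $O(n^2T^2)$.
Also, for each $\theta'\in\Theta$ and each event $\mathcal B$ determined by the data,
\begin{equation}
\label{eq.change}
\mathbb{P}_\theta\big(\mathcal B\cap\{\Lik(\theta')\geq\Lik(\theta)/n^2\}\big)\leq n^2\,\mathbb{P}_{\theta'}(\mathcal B).
\end{equation}

\begin{proof}[Proof of (b)]
Apply \eqref{eq.null} under $\mathbb{P}_{\theta'}$ for each $\theta'\in\Gamma$.
By \eqref{eq.change}, it holds w.o.p.\ under $\mathbb{P}_\theta$ that every $\theta'\in\Gamma$ with $\Lik(\theta')\geq\Lik(\theta)/n^2$ has $\Test(\theta')\lesssim1$.
If $\Lik(\hat\theta)\geq\Lik(\theta)/n$, then the point $\theta'\in\Gamma$ nearest to $\hat\theta$ is of this kind, and $Q(\hat\theta-\theta')\leq1$.
Now apply \eqref{eq.power}.
\end{proof}

For (c), we need to bound the score, which is the conditional expectation of the complete-data score given the data.
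The complete-data score is much too large.
We therefore subtract a term of conditional mean zero, obtained from a Stein-type integration by parts in each hidden recovery time.

\begin{lemma}
\label{lem.score}
W.o.p., $|\partial_z\log\Lik(\theta)|\lesssim\sqrt{Q(z)}$ for all $z\in\mathbb{R}^2$.
\end{lemma}

\begin{proof}
Take $|z|=1$, and put $p:=\partial_z\log\beta$ and $q:=\partial_z\mu$.
The score of \eqref{eq.complete} is
\[
p\sum_v\tilde N_v(T)+\frac q\mu\sum_u\tilde R_u(T).
\]

Fix $u$ with $t_u<T$, and put $s_u:=\lambda\sum_{v\sim u}S_v\leq K$.
For $v\sim u$ with $t_u<t_v\leq T$, put $d_v:=1+\sum_{u'\sim v,\,u'\neq u}X_{u'}(t_v-)$.
Condition on the data and on the recoveries of all other vertices during $[0,T]$.
By \eqref{eq.complete}, the recovery time $\varrho$ of $u$ has density $\mu F(r)$ on $(t_u,T)$ and exceeds $T$ with probability $F(T)$, where
\[
F(r)\propto\exp\Big(-\mu r-\int_{t_u}^rs_u\Big)\prod_{v\sim u,\ r<t_v\leq T}(1-1/d_v).
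\]
Put $\gamma:=2K$, and define $\zeta_u$ and $\eta_u(t):=\zeta_u(t)-(t-t_u)$ on $[t_u,T]$ as follows.
Start from $\zeta_u(t_u)=0$, multiply $\zeta_u$ by $1-1/d_v$ whenever a neighbor $v$ is infected, and in between, let
\[
d\zeta_u/dt=1-\gamma\eta_u+s_u\zeta_u.
\]
This process does not depend on $\varrho$.
Since $\gamma-s_u\geq K$, it satisfies $0\leq\zeta_u\leq2T+1$.
The product $\zeta_uF$ is continuous, with derivative $(1-\gamma\eta_u)F-\mu\zeta_uF$.
Integrating over $[t_u,T]$ shows that
\[
Y_u:=\mu^{-1}(1-\gamma\eta_u(\varrho))1_{\{\varrho\leq T\}}-\zeta_u(\min(\varrho,T))
\]
has conditional mean zero.

Put $\Xi_u:=\sum_{v\sim u}\int(X_u/D_v)\,d\tilde N_v$, with $0/0:=0$.
While $u$ is infectious, we have
\begin{equation}
\label{eq.eta}
d\eta_u=-\gamma\eta_u\,dt-\zeta_u\,d\Xi_u.
\end{equation}
Consequently, $Y_u=\mu^{-1}\int(1-\gamma\eta_u)\,d\tilde R_u+\int\zeta_u\,d\Xi_u$.
Subtracting $q\sum_uY_u$ from the complete-data score, we find that $\partial_z\log\Lik(\theta)$ is the conditional expectation, given the data, of
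\[
\Psi(z):=\sum_v\int_0^T\frac{J_v-q\sum_{u\sim v}X_u\eta_u}{D_v}\,d\tilde N_v+\frac{q\gamma}\mu\sum_u\int_0^T\eta_u\,d\tilde R_u,
\]
where $J_v(t):=\sum_{u\sim v}X_u(t)(p-q(t-t_u))$.
The integrands are $O(T)$.
By Cauchy--Schwarz, the predictable variation is at most
\begin{equation}
\label{eq.variation}
\frac C\Delta\int_0^T\sum_vS_v\frac{J_v^2}{D_v}+C\int_0^T\sum_uX_u\eta_u^2.
\end{equation}

We first bound the second term.
Let $V^{(u)}$ be the predictable variation of $\Xi_u$.
By \eqref{eq.eta} and the first bound in Lemma~\ref{lem.conc},
\[
\sup_tX_u\eta_u^2\leq4\sup_t\Big(\int_0^t\zeta_u\,d\Xi_u\Big)^2\lesssim[\Xi_u]_T+V^{(u)}_T+1/n.
\]
We have $\sum_uV_T^{(u)}=\lambda\int_0^T\sum_vS_v1_{\{D_v\geq1\}}\leq KH$.
Also, $\sum_u[\Xi_u]$ is the sum of the squared jumps of $\sum_v\int D_v^{-1/2}d\tilde N_v$, whose predictable variation is $\sum_uV^{(u)}$.
By the second bound in Lemma~\ref{lem.conc}, the second term of \eqref{eq.variation} is $\tilde O(1+H)$.

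For the first term, observe that
\[
J_v(t)-\beta^{-1}\partial_z(\beta y_v(t))=-\sum_{u\sim v}\int_0^t(p-q(t-t_u))e^{-\mu(t-r)}d\tilde R_u(r).
\]
By Lemma~\ref{lem.conc}, this is $\tilde O(\sqrt{c_v(t)})$, and so \eqref{eq.compare} gives $\|J/c\|^2\lesssim Q(z)$.
For any constant $C_1$, the pairs $(v,t)$ with $D_v(t)\geq c_v(t)/\ell^{C_1}$ therefore contribute $\tilde O(Q(z))$ to \eqref{eq.variation}.

Now suppose $1\leq D_v(t)<c_v(t)/\ell^{C_1}$, so that $c_v(t)>\ell^{C_1}$.
If $C_1$ is large, Lemma~\ref{lem.counts} gives
\[
c_v(t)-c_v(t-1)\leq e^\mu y_v(t)\leq c_v(t)/(T\ell),
\]
where $c_v=0$ at negative times.
In particular, $t\geq1$, and for $r\in[t-1,t]$,
\[
c_v(r)(z_1+z_2a_v(r))=c_v(t)\Big(z_1+z_2a_v(t)-z_2(t-r)+O\big(\tfrac1{T\ell}\big)\Big).
\]
The affine function of $r$ on the right has norm at least $1/(CT)$ in $L^2[t-1,t]$.
Hence
\[
S_v(t)\frac{J_v(t)^2}{D_v(t)}\lesssim S_v(t)c_v(t)\lesssim\int_0^TS_vc_v(z_1+z_2a_v)^2.
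\]
Summing over $v$ and integrating over $t$ shows that these pairs also contribute $\tilde O(Q(z))$.

Overall, Lemma~\ref{lem.conc} gives $|\Psi(z)|\lesssim\sqrt{Q(z)}$ w.o.p.
Since $\Psi$ is linear in $z$, with $|\Psi(z)|\leq n^2|z|$ and $|z|\leq\sqrt{Q(z)}\leq n|z|$, a net of the unit circle makes this bound uniform in $z$.
By Markov's inequality, it holds w.o.p.\ that the conditional probability of its failure given the data is at most $n^{-2}$.
Since $Q$ is determined by the data, taking conditional expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of (c)]
Apply Lemma~\ref{lem.score} at each point of $\Gamma$, and transfer the conclusions to $\mathbb{P}_\theta$ by \eqref{eq.change}.
By the bounds on the gradient and Hessian of $\log\Lik$, it holds w.o.p.\ that $|\partial_z\log\Lik|\lesssim\sqrt{Q(z)}$ for all $z$, at every point of $\Theta$ where $\Lik\geq\Lik(\theta)/n$.
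Take $z=\theta'-\theta$, and integrate along the segment from $\theta$ to $\theta'$.
If $Q(z)\leq\ell^{-C}$ with $C$ large enough, the likelihood ratio cannot leave $[\frac12,2]$.
\end{proof}

\begin{proof}[Proof of (d)]
Condition on the data and on any randomness used by the estimator.
The posterior density of $\theta$ is proportional to $\Lik$.
Put $z:=\ell^{-C_2}\Info^{-1/2}(-\bar a,1)$, so that $Q(z)\leq2T^2\ell^{-2C_2}$.
Choose $C_2$ so that for each integer $0\leq j\leq\ell$, we have $|jz|\leq1/\ell$ and $Q(jz)$ is below the threshold in (c).

Let $\mathcal G$ be the set of $\theta$ that are at distance at least $1/\ell$ from the boundary of $\Theta$, satisfy the conclusion of (c) for the given data, and satisfy $|\hat\mu-\mu|<z_2/(2K^2)$.
Since $\mu=\theta_2/\theta_1$ and $\bar a\geq0$, each step by $z$ within $\Theta$ increases $\mu$ by at least $z_2/K$.
The translates $\mathcal G+jz$ are therefore disjoint.
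By (c), each has at least half the posterior mass of $\mathcal G$, and so $\mathcal G$ has posterior mass at most $2/\ell$.
The first two conditions defining $\mathcal G$ fail with total probability $O(1/\ell)$, which proves the claim for $\mu$.
The same argument applies to $\beta/\mu=1/\theta_2$, which each step decreases by at least $z_2/K^2$.
\end{proof}

\section{Discussion}

Under \eqref{eq.assume}, the quadratic form $Q$ describes what early infection times reveal on any graph, up to logarithmic factors.
Several questions remain.
First, our logarithmic exponents depend on $K$ and are far from optimized.
The upper bound is vacuous when $\Info$ is a small power of $\log n$, so the theorem does not decide whether very slow consistent estimation is possible in such cases.
It would be interesting to know whether $Q$ describes the likelihood up to constant factors.
Second, Algorithm~\ref{alg.main} takes polynomial time but is not practical, and we have not shown that the maximum likelihood estimator itself can be computed efficiently.
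Third, our proofs use the boundedness of $\lambda\Delta/\mu$ throughout.
A hub with far more contacts can reveal its own recovery time, and we expect that a different statistic is needed for such networks.
Finally, it is natural to ask whether the same two sources of information govern estimation for general infectious periods, or when some infections go unreported.

\end{document}
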